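# Self-Play on Root Loss Rates: Minimax Offline Alignment without Exponential Dependence on the Reward Range

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many offline pairwise preferences are needed to align a language model when rewards lie in $[-R,R]$ and the data cover only a single good policy. The guarantee for Self-Play with Adversarial Critic (SPAC) carries a factor $e^{\Omega(R)}$, as do its successors, and this factor has been conjectured to be necessary. We remove it under the standard density-ratio form of single-policy concentrability. Our algorithm runs self-play on the square root of the probability of losing to the reference policy, and it needs no knowledge of the coverage. We also prove lower bounds. With density ratio at most $C$ and reward class $\mathcal F$, the minimax suboptimality is
$$\Theta\Big(\sqrt{C\min\{C,e^{2R}\}\,\log|\mathcal F|\,/\,n}\Big)$$
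once $n\ge R^2C^2\log_2|\mathcal F|$. Under SPAC's weaker, class-dependent coverage assumption, we show that the optimal factor is exactly $e^R$, and we reduce the optimization error from $T^{-1/2}$ to $T^{-1}$.

## 1 Introduction

Language models are commonly aligned on a fixed set of comparisons between responses of a reference model. Such data describe only a small part of the response space. A useful guarantee should therefore depend on how well the data cover one good policy, a requirement known as single-policy concentrability.

Ji et al. (2024) obtained such a guarantee for SPAC, in which a mirror-descent learner plays against a pessimistic critic. After $T$ rounds on $n$ comparisons, their main theorem gives
$$\mathrm{SubOpt}(\widehat\pi)\lesssim \mathfrak C\,\kappa\,\varepsilon+R\,\varepsilon+R\sqrt{c_{\rm KL}/T},\qquad \varepsilon:=\sqrt{\frac{\log(4|\mathcal F|/\delta)}{n}}.\tag{1}$$
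Here $\mathfrak C$ is a coverage coefficient and $c_{\rm KL}$ measures the quality of the initial policy. The factor $\kappa$, an inverse slope of the sigmoid, is exponential in $R$. Thus (1) is uninformative at realistic sample sizes as soon as some responses are far better than others.

Later work keeps an exponential factor. Let $C_1$ and $C_\infty$ be the average and maximal density ratios of the target policy. In our normalization, Huang et al. (2024) obtain $Re^{4R}\sqrt{C_1}\,\varepsilon$, and Barla et al. (2026) obtain the factor $e^R\sqrt{C_1}$ in the tabular case. The latter also record the conjecture that exponential dependence cannot be avoided offline.

The factor enters when one estimates large reward differences, which a learner does not need to do. The square root of the probability that a response loses to the reference policy can be estimated at rate $\varepsilon$ for every $R$. If the optimal response is covered, it sometimes meets an equally good opponent, so its own loss rate is bounded below. This makes the root loss rate sensitive to reward gaps near the optimum.

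Our contributions are as follows.

(i) We give a self-play algorithm, with no coverage-dependent tuning, whose suboptimality is at most of order
$$\min\big\{e^R\sqrt{C_1}\,\varepsilon,\ \ R\sqrt{C_1C_\infty}\,\varepsilon,\ \ R\,(C_1\varepsilon)^{2/3}\big\}.$$
To our knowledge, the last two terms are the first single-policy guarantees for offline reward maximization from preferences that are **polynomial in $R$**. With a different score, the same algorithm strengthens (1) under its original assumptions.

(ii) We obtain polynomial guarantees against **every covered comparator**, optimal or not.

(iii) We prove **lower bounds** that match the density-ratio rates within a factor $O(R)$ in all regimes, and within absolute constants when $n$ is large or $C_\infty\le e^R$. We also show that a learner satisfying (1) cannot have a polynomial guarantee, so a change of algorithm is necessary.

### Related Work

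**Offline preference optimization.** Pessimistic methods were analyzed by Zhu et al. (2023), Zhan et al. (2024) and Liu et al. (2024). Zhao et al. (2025) treat regularized objectives, and Ren and Xie (2026) treat trajectory feedback. These bounds either fix the reward range or depend on the smallest slope of the link. Kang (2026) obtains fast rates for greedy learning under additional conditions, with class-dependent constants. The lower bounds of Zhan et al. (2024) and Kim et al. (2026) give sample sizes linear in coverage, whereas ours can be quadratic.

**Online preference learning.** Chen et al. (2025) avoid the exponential factor by collecting new comparisons against improving opponents. Zhang et al. (2026) move it to lower-order terms, as Faury et al. (2020) did for logistic bandits. Our Lemma 6 is related to the preference-to-reward lemma of Chen et al., but our opponent is fixed by the data.

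**Self-play and pessimism.** The actor–critic template is that of Ji et al. (2024), built on the on-average pessimism of Xie et al. (2021) and Cheng et al. (2022). Our critic minimizes the usual potential of exponential weights (Cesa-Bianchi and Lugosi, 2006).

**Win rates and quantiles.** Azar et al. (2024) and Balashankar et al. (2025) optimize transformed preference probabilities. The top-quantile policy in Algorithm 2 is not new. Sriraman and Block (2026) bound its win-rate regret in terms of a pairwise ranking error. We bound its regret in expected reward from Bradley–Terry data, using density truncation as in Block and Polyanskiy (2023) and Huang et al. (2025).

**Notation.** We write $\sigma(z)=1/(1+e^{-z})$ and $[z]_+=\max\{z,0\}$, and set $0/0=0$. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

## 2 Preliminaries

**Offline RL.** Prompts are drawn from a distribution $\rho$ on a countable set $\mathcal X$, and responses lie in a finite set $\mathcal Y$. For the unknown reward $r^\star$, let $J(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot|x)}[r^\star(x,y)]$. Fix a policy $\pi^\star$ supported on the maximizers of $r^\star(x,\cdot)$ at every prompt, and put $\mathrm{SubOpt}(\pi)=J(\pi^\star)-J(\pi)$.

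**Offline preference optimization.** Write $\mu$ for the reference policy. The dataset $\mathcal D$ has $n$ independent samples. Each consists of $x\sim\rho$, two independent responses $y,y'\sim\mu(\cdot|x)$, and a label preferring $y$ with probability $\sigma(\Delta_{r^\star})$, where
$$\Delta_f=\Delta_f(x,y,y'):=f(x,y)-f(x,y').$$
With $y_i^{\rm w}$ the winner and $y_i^{\rm l}$ the loser of sample $i$, the negative log-likelihood is
$$\mathcal E_{\mathcal D}(f)=-\frac1n\sum_{i=1}^n\log\sigma\big(\Delta_f(x_i,y_i^{\rm w},y_i^{\rm l})\big).$$
Let $P_f$ be the law of one sample under reward $f$. The squared Hellinger distance is $H^2(f,f')=\sum(\sqrt{P_f}-\sqrt{P_{f'}})^2$, and we abbreviate $H(f)=H(f,r^\star)$.

## 3 Self-Play with a Scored Critic

We let the players compete on a *score* $g_f:\mathcal X\times\mathcal Y\to[0,1]$ derived from each candidate reward $f\in\mathcal F$. Define the *loss rate*
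$$\ell_f(x,y)=\mathbb E_{y'\sim\mu(\cdot|x)}\big[\sigma(f(x,y')-f(x,y))\big].$$
We use two scores:
$$g_f^{\rm lin}(x,y)=\frac12+\frac{f(x,y)-\mathbb E_{y'\sim\mu(\cdot|x)}f(x,y')}{4R},\qquad g^{\rm root}_f(x,y)=1-\sqrt{\ell_f(x,y)}.$$
The linear score rescales the quantity used by SPAC. The root score is the one that removes the exponential factor. At each prompt, both rank the responses as $f$ does.

The critic's objective has two parts:
$$\mathcal L_{\mathcal D}(f,\pi)=\frac1n\sum_{i=1}^n\log\mathbb E_{y\sim\pi(\cdot|x_i)}\big[e^{g_f(x_i,y)}\big],\qquad 
\mathcal P_{\mathcal D}(f)=\Big[\frac{\mathcal E_{\mathcal D}(f)-\min_{f'\in\mathcal F}\mathcal E_{\mathcal D}(f')}{\varepsilon^2}-2\Big]_+ .$$
For a policy class $\Pi$, they define the Stackelberg game
$$\widehat\pi\in\arg\max_{\pi\in\Pi}\ \min_{f\in\mathcal F}\ \big\{\mathcal L_{\mathcal D}(f,\pi)+\mathcal P_{\mathcal D}(f)\big\}.\tag{2}$$
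Algorithm 1 is the iterative counterpart of (2).

> **Algorithm 1: Scored self-play**
>
> **Input:** $\mathcal D$, $\mathcal F$, score $g$, a fixed initial policy $\pi_1$, $T$, $\delta$.
>
> For $t=1,\dots,T$:
> 1. Choose $f_t\in\arg\min_{f\in\mathcal F}\ \mathcal L_{\mathcal D}(f,\pi_t)+\mathcal P_{\mathcal D}(f)$.
> 2. Set $\pi_{t+1}(y|x)\propto\pi_t(y|x)\exp(g_{f_t}(x,y))$.
>
> **Return** $\widehat\pi=\frac1T\sum_{t=1}^T\pi_t$.

After one likelihood fit, each round solves one penalized minimization over $\mathcal F$, as in SPAC. The logarithm in $\mathcal L_{\mathcal D}$ permits a constant step size, and the hinge in $\mathcal P_{\mathcal D}$ replaces SPAC's coverage-dependent penalty weight. Unlike SPAC's critic, which uses sampled responses, ours is assumed to evaluate expectations under $\mu$ and $\pi_t$ exactly. This uses no further prompts or labels.

When the optimal policy is poorly covered, one may prefer to compete with the best covered policy. For this we analyze a second rule, which samples from the top $1/(2M)$ fraction of the reference distribution.

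> **Algorithm 2: Top-quantile policy**
>
> **Input:** $\mathcal D$, $\mathcal F$, $M\ge1$.
> 1. Choose $\widehat f\in\arg\min_{f\in\mathcal F}\mathcal E_{\mathcal D}(f)$.
> 2. At prompt $x$, let $\widehat\pi_M(\cdot|x)$ maximize $\mathbb E_{y\sim p}[\widehat f(x,y)]$ over distributions $p\le 2M\mu(\cdot|x)$.

## 4 Theoretical Guarantees

Our only standing assumption is the first assumption of Ji et al. (2024).

**Assumption 1 (Realizable, bounded reward).** The class $\mathcal F$ is finite and contains $r^\star$. For some $R\ge1$, every $f\in\mathcal F$ has $\|f\|_\infty\le R$.

Their second assumption is that the following coefficient is finite:
$$\mathfrak C=\sup_{f\in\mathcal F}\frac{\big|\mathbb E_{x\sim\rho,\,y\sim\pi^\star,\,y'\sim\mu}[\Delta_{r^\star}-\Delta_f]\big|}{\sqrt{\mathbb E_{x\sim\rho,\,y,y'\sim\mu}[(\Delta_{r^\star}-\Delta_f)^2]}}.$$
We also use the density-ratio coefficients, and an analogue of $\mathfrak C$ for a score:
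$$C_1(\pi)=\mathbb E_{\rho\times\pi}\Big[\frac{\pi(y|x)}{\mu(y|x)}\Big],\qquad C_\infty(\pi)=\sup_{x,y}\frac{\pi(y|x)}{\mu(y|x)},\qquad 
\mathfrak C_g=\sup_{f\in\mathcal F}\frac{|\mathbb E_{\rho\times\pi^\star}[g_{r^\star}-g_f]|}{H(f)}.$$
Without an argument, $C_1$ and $C_\infty$ refer to $\pi^\star$. One has $\mathfrak C^2\le C_1\le C_\infty$.

Let $c_{\rm KL}=\mathbb E_{x\sim\rho}D_{\rm KL}(\pi^\star(\cdot|x)\,\|\,\pi_1(\cdot|x))$, and let $w(x)=\min_y\ell_{r^\star}(x,y)$ be the loss rate of an optimal response. We take $\varepsilon\le1$, since the bounds below are otherwise trivial.

**Theorem 1.** *Let Assumption 1 hold, $\delta\in(0,1)$ and $1\le T\le\lceil1/\varepsilon\rceil$. Each of the following holds for Algorithm 1 with probability at least $1-\delta$.*

*(a) With the linear score,*
$$\mathrm{SubOpt}(\widehat\pi)\lesssim \mathfrak C\,e^R\varepsilon+R\,\varepsilon+\frac{R\,c_{\rm KL}}T.$$

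*(b) With the root score, $\pi_1=\mu$ and $T=\lceil1/\varepsilon\rceil$,*
$$\mathrm{SubOpt}(\widehat\pi)\lesssim\min\Big\{e^R\sqrt{C_1}\,\varepsilon,\ \ R\sqrt{C_1C_\infty}\,\varepsilon,\ \ R\,(C_1\varepsilon)^{2/3}\Big\}.$$

*(c) With the root score and any $\pi_1$, simultaneously for all $\tau>0$,*
$$\mathrm{SubOpt}(\widehat\pi)\lesssim\frac R{\sqrt\tau}\Big((\mathfrak C_g+1)\,\varepsilon+\frac{c_{\rm KL}}T\Big)+R\,\mathbb P_{x\sim\rho}\big(w(x)<\tau\big).$$

*The same bounds, without the $c_{\rm KL}$ terms, hold for the solution of (2) over any fixed class $\Pi\ni\pi^\star$ with $|\Pi|\le|\mathcal F|$.*

One such class consists of a greedy policy for each $f\in\mathcal F$. Part (c) is instance-dependent and can be informative even when the density ratios are infinite.

**Proof sketch.** The hinge penalty vanishes at $r^\star$ and forces $H(f_t)\lesssim\varepsilon$. Pessimism and a telescoping identity then bound the regret in score by $(\mathfrak C_g+1)\varepsilon+c_{\rm KL}/T$. For the root score, the triangle inequality in $L^2(\mu)$ gives $\mathfrak C_g\le\sqrt{C_1}$, with no dependence on $R$. Finally, a reward gap $z$ produces a score gap of order at least $\sqrt{w(x)}\min\{z,1\}$, and coverage gives $w(x)\ge1/(2C_\infty)$. The full proof is in Appendix C.

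**Comparison with SPAC.** Ji et al. define $\kappa=1/\inf_{|z|\le R}\sigma'(z)\asymp e^R$. Their mean value argument is applied to reward differences, which range over $[-2R,2R]$, so it supports $\kappa\asymp e^{2R}$. Part (a) establishes the smaller factor $e^R$. Relative to (1) as printed, its gains are the $1/T$ rate and the absence of tuning to $\mathfrak C$ and $c_{\rm KL}$. Parts (b) and (c) give an exponential improvement under either reading.

The next result allows arbitrary comparators. When the coverage level is supplied, it also removes $R$ from the leading term.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 2 satisfies the following for all $M\ge1$ and all policies $\pi$.*

*(a) If $C_\infty(\pi)\le M$, then $J(\pi)-J(\widehat\pi_M)\lesssim\sqrt{MC_1(\pi)}\,\varepsilon+RM^2\varepsilon^2$.*

*(b) In general, $J(\pi)-J(\widehat\pi_M)\lesssim R\sqrt{MC_1(\pi)}\,\varepsilon+R\,C_1(\pi)/M$.*

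By (a), competing to accuracy $\alpha$ with every policy of density ratio at most $C$ takes
$$O\big(C^2(\alpha^{-2}+R\alpha^{-1})\log(4|\mathcal F|/\delta)\big)$$
comparisons. In (b), the choice $M=(C_1(\pi)/\varepsilon^2)^{1/3}$ gives $R(C_1(\pi)\varepsilon)^{2/3}$. The untuned choice $M=\varepsilon^{-2/3}$ gives $R\,C_1(\pi)\,\varepsilon^{2/3}$ for all $\pi$ at once.

## 5 Lower Bounds

Consider two good responses, each of reference probability $1/C$, among responses that are far worse. To rank the two, the learner must see them compared with each other or see one of them lose to a bad response. These events have probability of order $1/C^2$ and $e^{-2R}/C$. This is the source of the factor $C\min\{C,e^{2R}\}$.

**Theorem 3.** *Let $n,d\ge1$ be integers, $R\ge1$, $2\le A\le B$ and $u=\sqrt{d/n}$. In each case below there are $\rho$, $\mu$ and a class $\mathcal F$ of $2^d$ rewards bounded by $R$, all satisfying the stated coverage condition. For every learner, even one that knows $(\rho,\mu,\mathcal F)$, some $r^\star\in\mathcal F$ makes the stated inequality hold with probability at least $1/7$.*

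*(a) With $\mathfrak C\le A$:* $\ \mathrm{SubOpt}\gtrsim\min\{1,Ae^Ru\}$.

*(b) With $C_1\le A$ and $C_\infty\le B$:*
$$\mathrm{SubOpt}\gtrsim\Psi:=\min\big\{1,\ e^R\sqrt A\,u,\ \sqrt{AB}\,u,\ (Au)^{2/3}\big\}.$$

*(c) With $C_1\le A$ and $C_\infty\le B$, provided $B\le e^R$:* $\ \mathrm{SubOpt}\gtrsim R\min\{1,B^2u^2,(Au)^{2/3}\}$.

Let $\mathfrak M$ be the smallest suboptimality that can be guaranteed with probability $7/8$ over all problems satisfying Assumption 1 with $|\mathcal F|\le2^d$, $C_1\le A$ and $C_\infty\le B$.

**Corollary 4.** *For all parameters as in Theorem 3, $\Psi\lesssim\mathfrak M\lesssim R\Psi$. Moreover,*
$$\mathfrak M\asymp\sqrt{A\min\{B,e^{2R}\}\,d/n}\qquad\text{if } n\ge R^2B^3d/A,$$
$$\mathfrak M\asymp\min\big\{R,\ R(Au)^{2/3},\ \sqrt{AB}\,u+RB^2u^2\big\}\qquad\text{if } B\le e^R.$$

**When the exponential factor is necessary.** It is necessary if only $\mathfrak C$ is bounded, or if one insists on a bound proportional to $\sqrt{C_1/n}$. Under density-ratio coverage, however, the sample complexity is polynomial in $C_1$, $R$, $\log|\mathcal F|$ and the inverse accuracy.

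**Why there are two scores.** No single learner can attain both parts (a) and (b) of Theorem 1.

**Proposition 5.** *There is a problem with one prompt, three responses and $\mathcal F=\{r_1,r_2\}$ such that $\mathfrak C=0$ under $r_1$ and $C_\infty=2$ under $r_2$. If $n\le e^R/2$, every learner has $\mathrm{SubOpt}\ge R/8$ with probability at least $1/4$ under one of the two rewards.*

A learner that satisfies (1) from a uniform initial policy succeeds under $r_1$ once $n$ and $T$ exceed an absolute constant. It therefore needs $\Omega(e^R)$ samples under $r_2$. There, self-play with the root score reaches suboptimality below $R/8$ with $O(1)$ samples.

## 6 Conclusion

Under density-ratio coverage, offline alignment does not require a sample size exponential in the reward range. For large samples, the minimax sample complexity scales with $C\min\{C,e^{2R}\}$, and self-play on root loss rates attains the corresponding rate within a factor $O(R)$ without knowing $C$. The results rely on both responses being drawn independently from an accessible reference policy. We have not analyzed a sampled or DPO-style implementation, and we report no experiments.

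# Appendix

## A Additional Notation

For functions of the prompt, $\mathbb E$ is the mean under $\rho$ and $\widehat{\mathbb E}$ is the average over $x_1,\dots,x_n$. For functions of $(x,y,y')$, $\mathbb E$ is the mean under $\rho\times\mu\times\mu$. We write $g(x,\pi)=\mathbb E_{y\sim\pi(\cdot|x)}g(x,y)$.

For real $a,b$, let
$$h^2(a,b)=\big(\sqrt{\sigma(a)}-\sqrt{\sigma(b)}\big)^2+\big(\sqrt{\sigma(-a)}-\sqrt{\sigma(-b)}\big)^2,$$
so that $H^2(f,f')=\mathbb E\,h^2(\Delta_f,\Delta_{f'})$. We use two standard facts (Tsybakov, 2009, §2.4): total variation distance is at most Hellinger distance, and squared Hellinger distance is subadditive over product measures.

## B Supporting Lemmas

**Lemma 1.** *Let $a\ge b$.*

*(i) $h(a,b)\le\frac12\int_b^a\min\{\frac12,e^{-|z|/2}\}\,dz$.*

*(ii) If $a,b\in[-2R,2R]$, then $a-b\le8e^Rh(a,b)$.*

*(iii) If $b\le0\le a$, then $\min\{a,1\}\le5h(a,b)$.*

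*Proof.* The point $(\sqrt{\sigma(z)},\sqrt{\sigma(-z)})$ moves monotonically along a quarter of the unit circle with speed $\frac12\sqrt{\sigma'(z)}$. The chord $h(a,b)$ lies between half the arc length and the arc length. Parts (i) and (ii) now follow from
$$\tfrac14e^{-|z|}\le\sigma'(z)\le\min\{\tfrac14,e^{-|z|}\}.$$
For (iii), we have $h(a,b)\ge\sigma(a)-\sigma(b)\ge\sigma(a)-\frac12$. The last function is concave and increasing on $[0,\infty)$, vanishes at $0$, and exceeds $1/5$ at $1$. ∎

The next lemma is the usual likelihood bound (see, e.g., Agarwal et al., 2020).

**Lemma 2.** *With probability at least $1-\delta/4$, every $f\in\mathcal F$ satisfies*
$$H^2(f)\le\mathcal E_{\mathcal D}(f)-\mathcal E_{\mathcal D}(r^\star)+2\varepsilon^2.$$

*Proof.* By independence, $\exp\{-\frac n2(\mathcal E_{\mathcal D}(f)-\mathcal E_{\mathcal D}(r^\star))\}$ has mean $(1-H^2(f)/2)^n\le e^{-nH^2(f)/2}$. By Markov's inequality, it exceeds $e^{n\varepsilon^2-nH^2(f)/2}$ with probability at most $\delta/(4|\mathcal F|)$. Take logarithms and a union bound. ∎

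**Lemma 3.** *For a fixed function $X$ of the prompt and $s>0$, each of the following holds with probability at least $1-e^{-s}$.*

*(i) If $|X|\le1$, then $\widehat{\mathbb E}X\le\mathbb EX+\sqrt{2s/n}$.*

*(ii) If $X\in[0,1]$, then $\widehat{\mathbb E}X\le2\mathbb EX+s/n$.*

*(iii) If $X\in[0,1]$, then $\mathbb EX\le2\widehat{\mathbb E}X+2s/n$.*

*Proof.* Part (i) is Hoeffding's inequality. On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Markov's inequality for $\exp(\pm\sum_iX(x_i))$ gives (ii) and (iii). ∎

## C Proof of Theorem 1

Both scores rank responses as the reward does, so $m(x):=\max_yg_{r^\star}(x,y)$ equals $g_{r^\star}(x,\pi^\star)$. Define the score gap
$$G_\pi(x)=m(x)-g_{r^\star}(x,\pi)\in[0,1].$$
Lemma 4 below shows that, with probability at least $1-\delta$,
$$\mathbb EG_{\widehat\pi}\le9\,\mathfrak C_g\,\varepsilon+14\,\varepsilon+8\,c_{\rm KL}/T,\tag{3}$$
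and that the last term is absent for the solution of (2). It remains to convert (3) into a bound on reward.

*Part (a).* For the linear score, $\mathrm{SubOpt}(\widehat\pi)=4R\,\mathbb EG_{\widehat\pi}$. By the definition of $\mathfrak C$ and Lemma 1(ii),
$$4R\,\big|\mathbb E_{\rho\times\pi^\star}[g_{r^\star}-g_f]\big|\le\mathfrak C\sqrt{\mathbb E(\Delta_{r^\star}-\Delta_f)^2}\le8\,\mathfrak C\,e^RH(f).$$
Thus $\mathfrak C_g\le2\mathfrak Ce^R/R$, and (3) gives the claim.

*Part (c).* For the root score,
$$G_\pi(x)=\mathbb E_{y\sim\pi(\cdot|x)}\big[\sqrt{\ell_{r^\star}(x,y)}-\sqrt{w(x)}\big].$$
Apply Lemma 6 at prompts with $w(x)\ge\tau$, and bound the reward gap by $2R$ elsewhere. This gives
$$\mathrm{SubOpt}(\widehat\pi)\le\frac{10R}{\sqrt\tau}\,\mathbb EG_{\widehat\pi}+2R\,\mathbb P(w(x)<\tau).\tag{4}$$
Now substitute (3).

*Part (b).* We may assume $C_1<\infty$. Since $\pi_1=\mu$, Jensen's inequality gives $c_{\rm KL}\le\log C_1\le\sqrt{C_1}$. Lemma 5 gives $\mathfrak C_g\le\sqrt{C_1}$. As $C_1\ge1$ and $1/T\le\varepsilon$, (3) becomes
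$$\mathbb EG_{\widehat\pi}\le31\sqrt{C_1}\,\varepsilon.$$
Lemma 6 gives $\mathrm{SubOpt}(\widehat\pi)\le9e^R\,\mathbb EG_{\widehat\pi}$, which is the first bound.

For the other two, let $S_x$ be the set of optimal responses and $C(x)=\sum_y\pi^\star(y|x)^2/\mu(y|x)$. By Cauchy–Schwarz, $1=\pi^\star(S_x|x)^2\le\mu(S_x|x)\,C(x)$. An optimal response loses to each member of $S_x$ with probability $1/2$, so
$$w(x)\ge\frac{\mu(S_x|x)}2\ge\frac1{2C(x)}.$$
Since $C(x)\le C_\infty$, taking $\tau=1/(2C_\infty)$ in (4) gives the second bound.

Since $\mathbb EC(x)=C_1$, Markov's inequality gives $\mathbb P(w(x)<\tau)\le2\tau C_1$. Taking $\tau=(\varepsilon^2/C_1)^{1/3}$ in (4) gives the third bound. ∎

### C.1 Lemma 4 and Its Proof

**Lemma 4.** *For either score, the output of Algorithm 1 satisfies (3) with probability at least $1-\delta$. So does the solution of (2), without the $c_{\rm KL}$ term.*

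*Proof.* Define
$$D_f(x)=m(x)-g_f(x,\pi^\star)\in[-1,1],\qquad k(x)=\min\Big\{1,\frac{D_{\rm KL}(\pi^\star(\cdot|x)\,\|\,\pi_1(\cdot|x))}T\Big\}.$$

*Step 1: concentration.* The iterates depend on the data, but only through the sequence $(f_1,\dots,f_T)$. Hence $\widehat\pi$ lies in a fixed set of at most $|\mathcal F|^T$ policies. This is also true for the solution of (2).

Apply Lemma 3(i) to every $D_f$ and Lemma 3(ii) to $k$, with $s=n\varepsilon^2$. Apply Lemma 3(iii) to $G_\pi$ for every policy in the fixed set, with $s=Tn\varepsilon^2$. Each of these three groups fails with probability at most $\delta/4$. So, with probability at least $1-\delta$, Lemma 2 holds together with
$$\widehat{\mathbb E}D_f\le\mathfrak C_gH(f)+\sqrt2\,\varepsilon\ \ \text{for all } f,\qquad\widehat{\mathbb E}k\le\frac{2c_{\rm KL}}T+\varepsilon^2,\qquad\mathbb EG_{\widehat\pi}\le2\widehat{\mathbb E}G_{\widehat\pi}+2T\varepsilon^2.\tag{5}$$
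We work on this event.

*Step 2: the critic.* Lemma 2 applied to the minimizer of $\mathcal E_{\mathcal D}$ gives $\mathcal P_{\mathcal D}(r^\star)=0$. Let $f$ be the critic's best response to any policy $\pi$. Then
$$\mathcal L_{\mathcal D}(f,\pi)+\mathcal P_{\mathcal D}(f)\le\mathcal L_{\mathcal D}(r^\star,\pi)\le\widehat{\mathbb E}\big[m-\tfrac12G_\pi\big].\tag{6}$$
The second inequality uses $e^{-z}\le1-z/2$ at $z=m(x)-g_{r^\star}(x,y)\in[0,1]$, followed by $\log(1-z)\le-z$.

Since $\mathcal L_{\mathcal D}\in[0,1]$, (6) implies $\mathcal P_{\mathcal D}(f)\le1$. Thus $\mathcal E_{\mathcal D}(f)-\mathcal E_{\mathcal D}(r^\star)\le3\varepsilon^2$, and Lemma 2 gives $H^2(f)\le5\varepsilon^2$. By (5), every best response satisfies
$$\widehat{\mathbb E}D_f\le(\sqrt5\,\mathfrak C_g+\sqrt2)\,\varepsilon.\tag{7}$$

*Step 3: the actor.* Let $Z_t(x)=\mathbb E_{y\sim\pi_t(\cdot|x)}e^{g_{f_t}(x,y)}$ be the normalizer of the update. These normalizers telescope:
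$$\sum_{t=1}^T\log Z_t(x)=\log\mathbb E_{y\sim\pi_1(\cdot|x)}\exp\Big(\sum_{t=1}^Tg_{f_t}(x,y)\Big)\ge\sum_{t=1}^Tg_{f_t}(x,\pi^\star)-Tk(x).$$
If $k(x)<1$, the inequality is the variational bound $\log\mathbb E_qe^\phi\ge\mathbb E_p\phi-D_{\rm KL}(p\|q)$. If $k(x)=1$, its left side is nonnegative and its right side is nonpositive.

By (6), $\widehat{\mathbb E}\log Z_t\le\widehat{\mathbb E}[m-G_{\pi_t}/2]$. Averaging over $t$, and using that $G_\pi$ is affine in $\pi$, we obtain
$$\tfrac12\widehat{\mathbb E}G_{\widehat\pi}\le\frac1T\sum_{t=1}^T\widehat{\mathbb E}D_{f_t}+\widehat{\mathbb E}k.$$
With (5) and (7), this yields
$$\mathbb EG_{\widehat\pi}\le4(\sqrt5\,\mathfrak C_g+\sqrt2)\,\varepsilon+\frac{8c_{\rm KL}}T+4\varepsilon^2+2T\varepsilon^2.$$
Since $\varepsilon\le1$ and $T\le2/\varepsilon$, (3) follows.

*Step 4: the game (2).* Let $\bar f$ be the best response to $\pi^\star$. By (6), the optimality of $\widehat\pi$ in $\Pi$, and Jensen's inequality,
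$$\widehat{\mathbb E}\big[m-\tfrac12G_{\widehat\pi}\big]\ge\mathcal L_{\mathcal D}(\bar f,\pi^\star)+\mathcal P_{\mathcal D}(\bar f)\ge\widehat{\mathbb E}\,g_{\bar f}(x,\pi^\star).$$
So $\frac12\widehat{\mathbb E}G_{\widehat\pi}\le\widehat{\mathbb E}D_{\bar f}$. We conclude as in Step 3, without the term $\widehat{\mathbb E}k$. ∎

### C.2 Lemma 5 and Its Proof

**Lemma 5.** *For the root score, $\mathfrak C_g\le\sqrt{C_1}$.*

*Proof.* The number $\sqrt{\ell_f(x,y)}$ is the $L^2(\mu(\cdot|x))$ norm of $y'\mapsto\sqrt{\sigma(-\Delta_f(x,y,y'))}$. By the reverse triangle inequality,
$$\big(g_f(x,y)-g_{r^\star}(x,y)\big)^2\le\mathbb E_{y'\sim\mu(\cdot|x)}\,h^2(\Delta_f,\Delta_{r^\star}).$$
Hence $\mathbb E_{\rho\times\mu}(g_f-g_{r^\star})^2\le H^2(f)$. Cauchy–Schwarz with the weight $\pi^\star/\mu$ gives $|\mathbb E_{\rho\times\pi^\star}[g_{r^\star}-g_f]|\le\sqrt{C_1}\,H(f)$. ∎

### C.3 Lemma 6 and Its Proof

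**Lemma 6.** *Fix $(x,y)$. Let $z=\max_{y'}r^\star(x,y')-r^\star(x,y)$, $\ell=\ell_{r^\star}(x,y)$ and $w=w(x)$. Then*
$$z\le\min\Big\{\frac{10R}{\sqrt w},\ 9e^R\Big\}\,\big(\sqrt\ell-\sqrt w\big).$$

*Proof.* Put $a(y')=r^\star(x,y')-\max r^\star(x,\cdot)\in[-2R,0]$. Then $w=\mathbb E_\mu\sigma(a)$ and $\ell=\mathbb E_\mu\sigma(a+z)$. The ratio
$$\frac{\sigma(a+z)}{\sigma(a)}=\frac{1+e^{-a}}{1+e^{-a}e^{-z}}$$
is nondecreasing in $e^{-a}\ge1$. It is therefore at least its value $2\sigma(z)$ at $a=0$, and so $\ell\ge2\sigma(z)\,w$.

The function $\sqrt{2\sigma(z)}-1$ is concave and increasing on $[0,\infty)$, vanishes at $0$, and exceeds $1/5$ at $1$. Writing $\bar z=\min\{z,1\}$, we get
$$\sqrt\ell\ge(1+\bar z/5)\sqrt w.\tag{8}$$
Since $z\le2R\bar z$, this proves the first bound.

Inequality (8) also gives $\sqrt\ell-\sqrt w\ge\bar z\sqrt\ell/6$. Moreover, $\ell\ge\sigma(z-2R)\ge e^{z-2R}/2$ and $\bar ze^{z/2}\ge z$. Therefore
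$$\sqrt\ell-\sqrt w\ge\frac{ze^{-R}}{6\sqrt2}\ge\frac{ze^{-R}}9.\qquad∎$$

## D Proof of Theorem 2

We work on the event of Lemma 2, where $H^2(\widehat f)\le2\varepsilon^2$. We may assume $C_1(\pi)<\infty$. The idea is to transport $\pi$ to $\widehat\pi_M$ along pairs on which $\widehat f$ does not decrease. Reward can then be lost only on pairs that $\widehat f$ misranks.

*Step 1: the transport.* Fix a prompt of positive probability, suppress it from the notation, and restrict to the support of $\mu$. Set
$$\omega=\frac\pi\mu,\qquad\bar\omega=\min\{\omega,M\},\qquad\zeta=\mathbb E_\mu[\omega-\bar\omega],\qquad\theta=\frac{\widehat\pi_M}{2M\mu}\in[0,1].$$
Let $\phi=\bar\omega(1-\theta)$, $\psi=(2M-\bar\omega)\theta$ and $N=\mathbb E_\mu\psi$. Both $\phi$ and $\psi$ are nonnegative, and
$$\phi-\psi=\bar\omega-\widehat\pi_M/\mu,\qquad\mathbb E_\mu\phi=N-\zeta,\qquad N\ge M\,\mathbb E_\mu\theta=\tfrac12.$$
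Define $\Gamma(y,y')=\phi(y)\psi(y')/N$. Since $\phi\le\min\{\omega,M\}$ and $\psi\le2M$,
$$\Gamma\le4M^2,\qquad\mathbb E_{\mu\times\mu}\Gamma^2\le\mathbb E_\mu[\omega^2]\cdot\frac{2M}N\le4M\,\mathbb E_\mu[\omega^2].\tag{9}$$
Expanding the product gives
$$\mathbb E_{\mu\times\mu}[\Gamma\Delta_{r^\star}]=\mathbb E_\mu[(\phi-\psi)r^\star]+\frac\zeta N\,\mathbb E_\mu[\psi r^\star].$$
Consequently,
$$\begin{aligned}\mathbb E_\pi r^\star-\mathbb E_{\widehat\pi_M}r^\star&=\mathbb E_{\mu\times\mu}[\Gamma\Delta_{r^\star}]+\mathbb E_\mu[(\omega-\bar\omega)r^\star]-\frac\zeta N\mathbb E_\mu[\psi r^\star]\\&\le\mathbb E_{\mu\times\mu}[\Gamma\Delta_{r^\star}]+2R\zeta.\end{aligned}\tag{10}$$

*Step 2: misranked pairs.* Suppose $\Gamma(y,y')>0$. Then $\theta(y)<1$ and $\theta(y')>0$. This forces $\Delta_{\widehat f}\le0$, since otherwise moving mass from $y'$ to $y$ would improve the objective defining $\widehat\pi_M$.

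Write $h=h(\Delta_{r^\star},\Delta_{\widehat f})$. Lemma 1(iii) gives $\min\{\Delta_{r^\star},1\}\le5h$, which also holds trivially when $\Delta_{r^\star}<0$. In particular, $\Delta_{r^\star}>1$ implies $5h\ge1$. Since $\Delta_{r^\star}\le2R$, on the support of $\Gamma$ we have
$$\Delta_{r^\star}\le5h+50Rh^2\qquad\text{and}\qquad\Delta_{r^\star}\le10Rh.\tag{11}$$

*Step 3: averaging over prompts.* By (9), Cauchy–Schwarz and $\mathbb Eh^2\le2\varepsilon^2$,
$$\mathbb E[\Gamma h]\le\sqrt{8MC_1(\pi)}\,\varepsilon,\qquad\mathbb E[\Gamma h^2]\le8M^2\varepsilon^2.$$
If $C_\infty(\pi)\le M$, then $\zeta=0$. Part (a) follows from (10) and the first bound in (11).

In general, $[\omega-M]_+\le\omega^2/(4M)$, so $\mathbb E\zeta\le C_1(\pi)/(4M)$. Part (b) follows from (10) and the second bound in (11). ∎

## E Proofs of the Lower Bounds

### E.1 Lemma 7 and Its Proof

We use the following form of Assouad's argument.

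**Lemma 7.** *Let $\mathcal F=\{r_v:v\in\{+,-\}^d\}$, and let each of the prompts $1,\dots,d$ have probability $q/d$. Suppose that, under $r_v$, response $v_i$ beats every other response at prompt $i$ by at least $\gamma$ in reward. Suppose also that $H^2(r_v,r_{v'})\le1/(4n)$ whenever $v,v'$ differ in one coordinate. Then for every learner there is a $v$ with $\mathbb P_v(\mathrm{SubOpt}\ge q\gamma/8)\ge1/7$.*

*Proof.* Let $W_v=\frac1d\sum_i(1-\widehat\pi(v_i|i))\in[0,1]$, so that $\mathrm{SubOpt}\ge q\gamma W_v$ under $r_v$. If $v,v'$ differ only at $i$, the two laws of $\mathcal D$ are within total variation distance $1/2$. Hence
$$\mathbb E_v[1-\widehat\pi(v_i|i)]+\mathbb E_{v'}[1-\widehat\pi(v_i'|i)]\ge1-\mathbb E_v\widehat\pi(v_i|i)+\mathbb E_{v'}\widehat\pi(v_i|i)\ge\tfrac12.$$
Averaging over $v$ and $i$ shows that $\mathbb E_vW_v\ge1/4$ for some $v$. For $p=\mathbb P_v(W_v\ge1/8)$, this gives $1/4\le p+(1-p)/8$, so $p\ge1/7$. ∎

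### E.2 Proof of Theorem 3

*Part (a).* Take $q=1$ and responses $\{+,-,\mathsf{hi},\mathsf{lo}\}$, with $\mu$ uniform on $\{\mathsf{hi},\mathsf{lo}\}$. Let $s=\min\{2/A,\ e^Ru/2\}\le1$ and $\gamma=As/4\le1/2$. Define
$$r_v(i,v_i)=R,\quad r_v(i,-v_i)=R-\gamma,\quad r_v(i,\mathsf{hi})=R-1,\quad r_v(i,\mathsf{lo})=-R+s\,\mathbf 1\{v_i=+\}.$$
Suppose $v,v'$ differ in a fraction $p$ of the coordinates. For $r^\star=r_v$ and $f=r_{v'}$, the numerator in the definition of $\mathfrak C$ is at most $p(\gamma+s/2)$, and the denominator is $s\sqrt{p/2}$. So $\mathfrak C\le\sqrt2\,(A/4+1/2)\le A$.

For neighboring $v,v'$, Lemma 1(i) gives
$$H^2(r_v,r_{v'})=\frac{h^2(2R-1,\,2R-1-s)}{2d}\le\frac{s^2e^{2-2R}}{8d}\le\frac1{4n}.$$
Lemma 7 applies, and $\gamma\gtrsim\min\{1,Ae^Ru\}$.

*Construction for (b) and (c).* Let $M_0=(A/u^2)^{1/3}$, so that
$$A/M_0=\sqrt{AM_0}\,u=M_0^2u^2=(Au)^{2/3}.\tag{12}$$
Let $M$ be the point of $[A,B]$ nearest to $M_0$. Then $\min\{B,M_0\}\le M\le\max\{A,M_0\}$, and (12) gives
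$$\frac AM\ge\min\{1,(Au)^{2/3}\},\quad\sqrt{AM}\,u\ge\min\{\sqrt{AB}\,u,(Au)^{2/3}\},\quad M^2u^2\ge\min\{B^2u^2,(Au)^{2/3}\}.\tag{13}$$

We will choose $q\le A/(2M)$ and $\gamma\le R$. The responses are $\{+,-,\mathsf{lo}\}$, with $\mu(+)=\mu(-)=1/M$ at every prompt. For $i=1,\dots,d$, set
$$r_v(i,v_i)=R,\qquad r_v(i,-v_i)=R-\gamma,\qquad r_v(i,\mathsf{lo})=-R.$$
One more prompt has probability $1-q$. There all rewards are zero and $\pi^\star=\mu$. Thus $C_\infty=M\le B$ and $C_1=1-q+qM\le1+A/2\le A$.

Write $\bar\gamma=\min\{\gamma,1\}$. Lemma 1(i) and $h^2\le2$ give $h^2(\gamma,-\gamma)\le2\bar\gamma^2$ and
$$h(2R,2R-\gamma)\le e^{\gamma/2-R}(1-e^{-\gamma/2})\le e^{\gamma/2-R}\,\bar\gamma.$$
Summing over ordered pairs of responses, neighboring $v,v'$ satisfy
$$H^2(r_v,r_{v'})\le\frac qd\Big(\frac{2h^2(\gamma,-\gamma)}{M^2}+\frac{4h^2(2R,2R-\gamma)}M\Big)\le\frac{4q\bar\gamma^2}{dM}\Big(\frac1M+e^{\gamma-2R}\Big).\tag{14}$$

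*Part (b).* Let $K=\min\{M,e^{2R}\}$, and take
$$q=\frac A{2M},\qquad\gamma=\min\Big\{1,\ Mu\sqrt{\frac K{32A}}\Big\}.$$
Then (14) is at most $16q\gamma^2/(dMK)\le1/(4n)$, so Lemma 7 applies. By (13),
$$q\gamma=\min\Big\{\frac A{2M},\ u\sqrt{\frac{AK}{128}}\Big\}\gtrsim\Psi.$$

*Part (c).* Take $\gamma=R$ and $q=\min\{A/(2M),\ M^2u^2/32\}$. Since $M\le B\le e^R$, (14) is at most $8q/(dM^2)\le1/(4n)$. Lemma 7 and (13) give the claim. ∎

### E.3 Proof of Corollary 4

Take $\delta=1/8$, so that $\varepsilon\lesssim u$. Theorem 1(b) and the trivial bound $2R$ give $\mathfrak M\lesssim R\Psi$. Theorem 3(b) gives $\mathfrak M\gtrsim\Psi$, because $1/7>1/8$. Adding Theorem 2(a) with $M=B$, we have
$$\mathfrak M\lesssim\min\big\{R,\ e^R\sqrt A\,u,\ R(Au)^{2/3},\ \sqrt{AB}\,u+RB^2u^2\big\}.\tag{15}$$
If $B\le M_0$, then (12) shows that $\sqrt{AB}\,u$ and $B^2u^2$ are both at most $(Au)^{2/3}\le1$. In that case $\Psi=u\sqrt{A\min\{B,e^{2R}\}}$.

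Suppose $n\ge R^2B^3d/A$. Then $B\le M_0$ and $RB^2u^2\le\sqrt{AB}\,u$. So (15) is $O(\Psi)$, which proves the first exact rate.

Now suppose $B\le e^R$. If $B\le M_0$, parts (b) and (c) of Theorem 3 give $\mathfrak M\gtrsim\sqrt{AB}\,u+RB^2u^2$. If $B>M_0$, then $B^2u^2\ge(Au)^{2/3}$, and part (c) gives $\mathfrak M\gtrsim R\min\{1,(Au)^{2/3}\}$. Together with (15), these prove the second exact rate. ∎

### E.4 Proof of Proposition 5

Let $\mathcal Y=\{1,2,3\}$ and
$$\mu=(\tfrac12,\tfrac12,0),\qquad r_1=(0,\,-R,\,R/4),\qquad r_2=(R,\,-R,\,3R/4).$$
Under $r_1$, the optimal response is $3$. The difference $r_1-r_2=(-R,0,-R/2)$ takes at that response exactly its mean under $\mu$, so $\mathfrak C=0$. Under $r_2$, the optimal response is $1$, so $C_\infty=2$.

By Lemma 1(i), $H^2(r_1,r_2)=\frac12h^2(2R,R)\le e^{-R}/2$. For $n\le e^R/2$, the two laws of $\mathcal D$ are therefore within total variation distance $1/2$. Hence
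$$\mathbb P_{r_1}\big(\widehat\pi(3)<\tfrac12\big)+\mathbb P_{r_2}\big(\widehat\pi(3)\ge\tfrac12\big)\ge\tfrac12.$$
One of these probabilities is at least $1/4$, and each event implies $\mathrm{SubOpt}\ge R/8$ under the corresponding reward. ∎
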